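# Predicting the reproducibility of black-box variable screening with a small held-out fraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A screened list is reproducible if an independent study would return most of it again. Resamples of one dataset do not measure this, because they share observations, and disjoint subsamples exist only for procedures that use at most half of the data. This paper removes the half-sample barrier. We assume that the observations are independent and identically distributed and that a fixed, arbitrarily small fraction is held out. The distribution, the dimension and the screening procedure are unrestricted. First, in large samples the overlap with an independent replication can be predicted from one study, to any fixed accuracy, exactly when its variance tends to zero. An oracle who knew the distribution would need the same condition. Second, a reweighted form of bagging makes the overlap of sufficiently long lists predictable with no variance condition. This gives a finite-sample guarantee for choosing the list size when the sample size exceeds a constant times the logarithm of the dimension. Third, the first result fails without held-out data, and for subsamples beyond half size the second requires a number of runs exponential in the inverse squared error. Our constants are extremely large, so the results establish what is possible and do not yet give a practical algorithm.

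**Keywords:** Bagging; Distribution-free inference; Reproducibility; Reverse hypercontractivity; Variable screening

## 1 Introduction

Genomic studies routinely reduce thousands of covariates to a short list, and different studies of one disease often report different lists (Ein-Dor et al., 2006; Boulesteix and Slawski, 2009). Zhao and Li (2014) therefore proposed choosing the list size so that a new study would recover most of the list with high probability. They estimated this probability by the bootstrap and asked for theoretical guarantees. Behind their question is a more basic one: does one study contain enough information to say how well it would replicate?

Three kinds of answer are available. *Model-based* methods calculate the overlap from a Gaussian approximation to marginal statistics (Ein-Dor et al., 2006). *Resampling* methods compare lists across perturbed datasets. Disjoint half-samples, as in complementary pairs stability selection (Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013), are true replications of each other. Bootstrap samples are not, and the bootstrap can be inconsistent for rankings (Hall and Miller, 2009). Finally, *stabilization* methods change the procedure. Bagging makes any bounded algorithm stable, on average, under the deletion of one observation (Soloff et al., 2024). Its role in reproducible feature selection is also the subject of a recent preprint (arXiv:2612.31638), whose full text we have not examined.

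These approaches leave open the case of a general procedure, such as iterative screening, that is run on most of the data. Suppose that a procedure picks one covariate from each of many pairs, according to the signs of the sample means of independent standard normal variables. Independent studies agree on one half of the list on average, while a study and its bootstrap resample agree on about three quarters. This bias can be calculated because the procedure is simple. For a black box there is no such formula. There are also impossibility theorems for assumption-free tests of a black box unless the dataset is much larger than its training sample (Kim and Barber, 2023; Luo and Barber, 2024).

We show that prediction is nevertheless possible for a procedure trained on any fixed fraction of the data below one. It suffices that the overlap be nearly deterministic, which is also necessary. We do not test this condition, so there is no conflict with the impossibility theorems. To our knowledge, no earlier result covers arbitrary procedures and distributions beyond the half-sample.

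The construction has two parts. The expected overlap of two datasets is a polynomial with nonnegative coefficients in the probability that an observation is shared, by the decomposition of Hoeffding (1948) and Efron and Stein (1981). We extrapolate it to zero sharing, in the spirit of Cook and Stefanski (1994), using Chebyshev weights as Wu and Yang (2019) do for support size. Extrapolation greatly amplifies noise, however, and overlaps between dependent datasets can be noisy even when the overlap between independent ones is not. Our main technical contribution, *min–max bagging*, removes this noise for every procedure. Its use of extrema over deletions is related to devices for scalar outputs in differential privacy (Fang et al., 2022; Linder et al., 2025). Here the outputs are vectors, and the bounds do not depend on their dimension.

The paper makes three contributions. Section 2 constructs the predictor and characterizes when it succeeds. Section 3 derives a guaranteed rule for choosing the list size. Section 4 gives lower bounds. We close with a discussion in Section 5 and give all proofs in Appendices A and B.

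## 2 Predicting the overlap

### 2.1 Method

Let $Z_1,\dots,Z_n$ be independent observations from a distribution $P$ on an arbitrary space. A *base procedure* is a measurable map that takes $m$ observations and an independent random seed, and returns a vector $f$ in the unit ball of a separable Hilbert space. If the procedure retains a set $\hat{\mathcal M}$ of $j$ out of $p$ covariates, we take $f=j^{-1/2}\mathbf 1_{\hat{\mathcal M}}$.

Let $f$ be computed from $Z_1,\dots,Z_m$, and let $f'$ be computed from an independent sample of size $m$. Define
$$
O=\langle f,f'\rangle,\qquad R=\mathrm E(O),\qquad \sigma^2=\operatorname{var}(O).
$$
For lists, $O=|\hat{\mathcal M}\cap\hat{\mathcal M}'|/j$ is the fraction that replicates.

Fix a hold-out parameter $\varepsilon\in(0,1/2]$, an accuracy $\eta\in(0,1)$ and an error probability $\alpha\in(0,1)$. The tuning constants, which we have not optimized, are
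$$
K=\Big\lceil\frac{\log^2(4/\eta)}{2\varepsilon}\Big\rceil,\quad
T=\Big\lceil\Big(\frac{52\cdot 8^K}{\eta}\Big)^2\Big\rceil,\quad
\theta=\frac{\varepsilon}{2^{T+1}},\quad
\lambda=\frac2{\theta^2},\quad
Q=\Big\lceil 54T^2\Big(\frac{4T}\alpha\Big)^{\lambda}\Big\rceil .
$$
For $t=0,\dots,T$ let
$$
q_t=(1-\theta)^{2^{T-t}-1},\qquad L_t=Q^{2^{T-t}-1},\qquad b_t=L_0\cdots L_{t-1},
$$
with $b_0=1$.

Min–max bagging of a dataset $D$ of $N>m$ observations proceeds as follows.

1. To make a *draw at level $t$*, keep each observation independently with probability $q_t$. If fewer than $m$ survive, keep all $N$. Run the base procedure $b_t$ times, each time with a new seed and an independent, uniformly chosen ordered sample of $m$ kept observations without replacement. The draw is the point of **smallest** norm in the convex hull of the outputs.
2. For $t=1,\dots,T$, make $L_t$ independent draws at level $t$, and let $v_t$ be a draw of **largest** norm.
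3. Return $V(D)=T^{-1}\sum_{t=1}^T v_t$.

Thus $V(D)$ is a convex combination of
$$
B=\sum_{t=1}^T L_tb_t\le TQ^{2^{T+1}}
$$
outputs, on subsamples whose indices do not depend on the data. The weights depend only on the pairwise overlaps of these outputs. We have $\log B\le C\log(2/\alpha)$, where throughout $C$ denotes a constant depending only on $\varepsilon$ and $\eta$.

To predict the overlap, let $D=(Z_1,\dots,Z_N)$ and treat the other $n-N$ observations as spares. Put $h=\varepsilon/(2K)$, write $\mathrm{Ch}_K$ for the Chebyshev polynomial of degree $K$, and define $c_0,\dots,c_K$ by
$$
A(x)=\sum_{i=0}^K c_ix^i=\frac{\mathrm{Ch}_K(2e^hx-1)}{\mathrm{Ch}_K(2e^h-1)}.\tag{1}
$$

4. For $i=0,\dots,K$, form $D^{(i)}$ by replacing each observation of $D$ by a spare, independently with probability $1-e^{-ih}$. The spares within one $D^{(i)}$ are distinct, but they may be reused for different $i$.
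5. Compute $G_i=\langle V(D),V(D^{(i)})\rangle$, with new randomization for each $V(D^{(i)})$. Return $\hat R=\sum_i c_iG_i$, truncated to $[-1,1]$. If the spares ever run out, return $0$.

This takes $(K+2)B$ runs, whatever the values of $n$, $p$ and $j$. Our finite-sample results need only a condition on the sample sizes.

**Condition 1** *$m\le(1-\varepsilon)N$, $\;(1+\varepsilon)N\le n$, and $N\ge 2\varepsilon^{-2}\log B$.*

**Theorem 1** *Let $D'$ be an independent study of size $N$. Under Condition 1, for every distribution and every base procedure,*
$$
\mathrm P\{|\hat R-\langle V(D),V(D')\rangle|>\eta\}\le\alpha .
$$

**Theorem 2** *Under Condition 1, for every distribution and every base procedure,*
$$
\mathrm P(|\hat R-R|>3\eta/4+B\sigma)\le\alpha .\tag{2}
$$
*Now take any sequence of distributions and base procedures with $\limsup m/n<1$. Fix $\varepsilon$ with $\limsup m/n<(1-\varepsilon)/(1+\varepsilon)$, and let $N=\lfloor n/(1+\varepsilon)\rfloor$. The following are equivalent.*

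*(i) $\sigma\to0$.*

*(ii) Some predictor $\tilde O$, which may use both the observed study and the true distribution, satisfies $\tilde O-O\to0$ in probability.*

*(iii) For all fixed $\eta$ and $\alpha$, $\limsup_n\mathrm P(|\hat R-O|>\eta)\le\alpha$.*

Theorem 1 concerns the bagged procedure and allows any dependence among the covariates. Theorem 2 concerns the original, unmodified procedure, and there bagging is only a measuring device. It shows that knowing the distribution does not enlarge the class of problems in which replication is predictable. The predictor does not need to know $\sigma$.

### 2.2 Examples

First consider marginal screening of one-sample or matched-pair data. Suppose that the covariates form independent blocks of size at most $b$. Each is ranked by an arbitrary function of its own column, with ties broken in a fixed order. Resampling one block displaces at most $\max(c,\tilde c)$ members of the top $j$, where $c$ and $\tilde c$ count the block's members in the list before and after. The Efron–Stein inequality then gives $\sigma^2\le4b/j$. Theorem 2 therefore applies whenever $j/b\to\infty$, without moment conditions, smoothness or a normal approximation.

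Next consider iterative score screening (Zhao and Li, 2014) or the lasso. Their lists have random size, so we take $f=|\hat{\mathcal M}|^{-1/2}\mathbf 1_{\hat{\mathcal M}}$, with $f=0$ for an empty list. Theorem 1 applies whether or not the model is correct or the iteration converges. A sufficient condition for (i) in Theorem 2 is that the largest eigenvalue of $\operatorname{cov}(f)$ tend to zero, because $\sigma^2$ is at most twice that eigenvalue. We do not verify this condition for particular designs.

Finally, the reweighting addresses a real difficulty. Suppose that each patient carries a label drawn uniformly from a very large set of covariates. A procedure returns the labels in its sample if the mean of a centered normal variable is positive, and a random list otherwise. Independent lists are almost disjoint, so $\sigma\approx0$. Lists from heavily overlapping samples either nearly coincide or are almost disjoint, with probabilities governed by the observed mean. Averaging over resamples does not remove that dependence. Min–max bagging does.

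## 3 Choosing the list size

For a base procedure that returns $j$ covariates, the weights $\pi=j^{1/2}V(D)$ lie in $[0,1]^p$ and sum to $j$. We convert them into a list by the dependent rounding of Srinivasan (2001). This returns a random set $\mathcal M^*$ of exactly $j$ covariates, with inclusion probabilities $\pi_g$, such that for every set $J$,
$$
\mathrm P(J\subseteq\mathcal M^*)\le\prod_{g\in J}\pi_g,\qquad
\mathrm P(J\cap\mathcal M^*=\emptyset)\le\prod_{g\in J}(1-\pi_g).\tag{3}
$$
The list $\mathcal M^*$ contains every covariate retained in all $B$ runs, and no covariate that was never retained. For fixed $j$ and any set $\mathcal M$ of important covariates, it follows that
$$
\mathrm P(\mathcal M\not\subseteq\mathcal M^*)\le B\,\mathrm P(\mathcal M\not\subseteq\hat{\mathcal M}).
$$
Sure screening is thus inherited whenever the right side tends to zero.

Suppose that a base procedure is given for each size $j$, and that a fraction $o_0\in(0,1)$ of the list should replicate.

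1. For $j=1,\dots,p$, compute $V_j(D)$ and $\hat R_j$ as in Section 2.1, with $\alpha/p$ in place of $\alpha$.
2. Let $j^*$ be the smallest $j$ with $\hat R_j\ge o_0+\eta+\{12\log(4/\alpha)/j\}^{1/2}$. If there is none, let $j^*=p$.
3. Round $V_{j^*}(D)$ to a list $\mathcal M^*$.

Let $\mathcal M^{*\prime}$ be the list of size $j^*$ that an independent study of size $N$ obtains by the same bagging and rounding, with its own randomization.

**Theorem 3** *Suppose that Condition 1 holds with $\alpha/p$ in place of $\alpha$. For its last inequality it suffices that $N\ge C\log(2p/\alpha)$. Then for every distribution and all base procedures,*
$$
\mathrm P(|\mathcal M^*\cap\mathcal M^{*\prime}|\ge o_0j^*)\ge1-2\alpha .
$$
*Consequently, for $r\in(0,1)$, with probability at least $1-2\alpha/(1-r)$,*
$$
\mathrm P(|\mathcal M^*\cap\mathcal M^{*\prime}|\ge o_0j^*\mid\text{observed study})\ge r .
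$$

The last display is the reproducibility criterion of Zhao and Li (2014), obtained here for the bagged lists. The dimension may grow exponentially in the sample size, at a small enough rate.

## 4 Limits of prediction

Call a predictor a *resampling predictor* if it learns about the base procedure only by running it on $m$-tuples of observed data points. The tuples may be chosen adaptively and may contain repeats, so the bootstrap is included.

**Theorem 4**

*(a) Let $m=n$. There are known base procedures and classes of distributions, over which $\sigma\to0$ uniformly, such that every predictor misses $O$ by at least $1/2$ with worst-case probability at least $1/2-o(1)$.*

*(b) Suppose that $B_n\ge2$ and $(n-m)\log B_n=o(n)$. There are distributions and classes of base procedures, over which $\sigma\to0$ uniformly, such that every resampling predictor using at most $B_n$ runs misses $O$ by at least $1/5$ with worst-case probability at least $1/2-o(1)$.*

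*(c) Let $N/2\le m\le N$. Consider any rule that returns a convex combination $V$ of $B$ runs on subsamples without replacement, whose indices are independent of the data. For some distribution and some base procedure with values in $[0,1]$,*
$$
\operatorname{var}\langle V(D),V(D')\rangle\ge10^{-4}/\log(2B).
$$

Part (a) shows that Theorem 2 fails without held-out data, even with unlimited computation. Part (b) shows that, with a bounded number of runs, a constant fraction must be held out. Part (c) shows that any such bagging rule needs $\log B$ of order at least $\eta^{-2}$ to guarantee root mean squared prediction error $\eta$ with no assumptions.

## 5 Discussion

Half of the sample is not a fundamental limit for assessing reproducibility. Once any fixed fraction is held out, one large study can predict the replication overlap of a procedure whenever an oracle can. When an oracle cannot, the procedure can be reweighted so that prediction becomes possible. Since only inner products are used, the same conclusions hold for rankings, clusterings and fitted functions compared through a bounded positive definite kernel.

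The main limitation is quantitative. Our $B$ is doubly exponential in $T$, far above the lower bound of Theorem 4(c), and the sample size in Condition 1 is correspondingly unrealistic. For this reason we report no simulations. Also, when $\sigma$ is not small, the bagged list may be more or less reproducible than the original, and Theorems 1 and 3 describe only the bagged list. Finding the optimal dependence on $\eta$ and $\sigma$ remains open.

## A Theoretical properties of min–max bagging

We first show that replacing a small fraction of the data barely moves $V$, outside an event of extremely small probability. We then convert this stability into concentration, and finally bound the extrapolation error. Condition 1 is assumed throughout.

### A.1 Stability

The first lemma is a leave-one-out argument of the kind used for support vectors (Vapnik, 1998).

**Lemma 1** *Let $y_1,\dots,y_{b+1}$ be independent and identically distributed in the unit ball, and let $x$ be the point of smallest norm in the convex hull of $y_1,\dots,y_b$. Then*
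$$
\mathrm E(\|x\|^2-\langle x,y_{b+1}\rangle)_+\le 6/(b+1).
$$

*Proof.* Let $z=\sum_iw_iy_i$ be the point of smallest norm in the hull of all $b+1$ vectors. Let $x_i$ be the corresponding point when $y_i$ is omitted. By optimality $\langle y_i-z,z\rangle\ge0$ for all $i$, with equality if $w_i>0$.

If $w_i<1$, the vector $u=(z-w_iy_i)/(1-w_i)$ lies in the hull without $y_i$. The difference $u-z$ is orthogonal to $z$, and $\|u-z\|=w_i\|u-y_i\|\le2w_i$. Hence
$$
\|x_i-z\|^2\le\|x_i\|^2-\|z\|^2\le\|u\|^2-\|z\|^2\le4w_i^2 .
$$
It follows that
$$
\|x_i\|^2-\langle x_i,y_i\rangle\le(\|z\|^2+4w_i^2)-(\langle z,y_i\rangle-2w_i)\le6w_i .
$$
If $w_i=1$, the bound $6w_i$ is trivial. Sum the positive parts over $i$ and use exchangeability. $\square$

**Proposition 1** *Form $\tilde D$ by replacing each observation of $D$ by a new one, independently with probability $\theta$. If $V(D)$ and $V(\tilde D)$ use independent randomization, then*
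$$
\mathrm P\{\|V(D)-V(\tilde D)\|^2>8/T\}\le27T^2/Q .
$$

*Proof.* The definitions give
$$
q_{t-1}=(1-\theta)q_t^2,\qquad L_{t-1}=QL_t^2,\qquad b_t=L_{t-1}b_{t-1}.\tag{4}
$$
Let $H$ be the set of indices that were not replaced. It is independent of $D$, and it is independent of $\tilde D$.

Fix $t\in\{1,\dots,T\}$. Take one of the $L_t$ draws for $D$ and one for $\tilde D$, and call them $x$ and $\tilde x$. Let $S$ and $\tilde S$ be their surviving index sets, before the rule for small sets is applied. By (4), the set
$$
I=S\cap\tilde S\cap H
$$
contains each index independently with probability $q_{t-1}$.

For the analysis only, use $I$ as the surviving set of a level $t-1$ draw $u$ for $D$ and of a level $t-1$ draw $\tilde u$ for $\tilde D$. Give these two draws the same new subsample indices and seeds. If $|I|\ge m$ then $u=\tilde u$, because the datasets agree on $I$. We exclude three events.

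*The set $I$ is too small.* Since $q_{t-1}\ge1-2^T\theta=1-\varepsilon/2$, Hoeffding's inequality gives
$$
\mathrm P(|I|<m)\le e^{-\varepsilon^2N/2}\le1/B .
$$

*The vector $u$ is too long.* Let $t\ge2$. Given $D$, the vector $u$ and the $L_{t-1}$ actual draws at level $t-1$ are independent and identically distributed. Therefore
$$
\mathrm P(\|u\|>\|v_{t-1}\|)\le1/L_{t-1}.
$$
For $t=1$ this holds with the convention $\|v_0\|=1$.

*The vector $u$ points away from $x$.* Condition on $D$, on $S$ and on the event $|I|\ge m$. The distribution of $I$ is then invariant under permutations of $S$. So each of the $b_{t-1}$ runs that make up $u$ uses a uniformly distributed ordered sample from $S$, independently of the runs that make up $x$. Apply Lemma 1 to each of these runs. Since $u$ is a convex combination of them, Markov's inequality gives
$$
\mathrm P\Big(|I|\ge m,\ \|x\|^2-\langle x,u\rangle>\frac1{2T}\Big)\le\frac{12Tb_{t-1}}{b_t}=\frac{12T}{L_{t-1}} .
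$$

The last two bounds also hold for $\tilde u$, $\tilde v_{t-1}$ and $\tilde x$. Take a union bound over all levels and all $L_t^2$ pairs of draws. By (4), $\sum_tL_t^2\le B/Q$, so the excluded probability is at most
$$
\sum_{t=1}^TL_t^2\Big(\frac1B+\frac{2+24T}{L_{t-1}}\Big)\le\frac{1+2T+24T^2}{Q}\le\frac{27T^2}Q .
$$

On the remaining event, apply the three conclusions to the pair $(x,\tilde x)=(v_t,\tilde v_t)$. They give
$$
\|u-v_t\|^2=\|u\|^2-\|v_t\|^2+2(\|v_t\|^2-\langle v_t,u\rangle)\le\|v_{t-1}\|^2-\|v_t\|^2+1/T,
$$
and the same bound with tildes, where $\tilde u=u$. Hence
$$
\|v_t-\tilde v_t\|^2\le2(\|v_{t-1}\|^2-\|v_t\|^2)+2(\|\tilde v_{t-1}\|^2-\|\tilde v_t\|^2)+4/T .
$$
The differences of squared norms telescope. By convexity,
$$
\|V(D)-V(\tilde D)\|^2\le T^{-1}\sum_t\|v_t-\tilde v_t\|^2\le8/T.\qquad\square
$$

### A.2 Concentration

The next lemma is a weak form of the reverse hypercontractive inequality of Mossel et al. (2013). We include a proof for completeness.

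**Lemma 2** *Let $W=(W_1,\dots,W_N)$ have independent coordinates. Form $\tilde W$ by resampling each coordinate independently with probability $\theta$. For measurable functions $a$ and $b$ with values in $[0,1]$, and $\lambda=2/\theta^2$,*
$$
\mathrm E\{a(W)b(\tilde W)\}\ge\{\mathrm Ea(W)\,\mathrm Eb(W)\}^\lambda .
$$

*Proof.* It suffices to show that $\mathrm E\{a(W)^\lambda b(\tilde W)^\lambda\}\ge(\mathrm Ea\,\mathrm Eb)^\lambda$ for bounded nonnegative $a$ and $b$. By integrating out one coordinate at a time, we may take $N=1$. By scaling, we may assume $\mathrm Ea=\mathrm Eb=1$.

Let $\phi(x)=x^\lambda-1-\lambda(x-1)$. Bernoulli's inequality applied to $x^{\lambda-1}$ gives $\phi(x)\ge(\lambda-1)(x-1)^2$ for $x\ge0$. Taylor's theorem gives $\phi(x)\ge\lambda(\lambda-1)(x-1)^2/2$ for $x\ge1$. So for $x\ge1\ge y\ge0$,
$$
\phi(x)+\phi(y)\ge(2\lambda)^{1/2}(\lambda-1)(x-1)(1-y)\ge(\lambda/\theta)(x-1)(1-y).
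$$
Thus $\lambda(x-1)(y-1)\ge-\theta\{\phi(x)+\phi(y)\}$ for all $x,y\ge0$.

Put $\Phi=\mathrm E\phi(a)+\mathrm E\phi(b)\ge0$. Then
$$
\mathrm E(ab)^\lambda\ge1+\lambda\mathrm E\{(a-1)(b-1)\}\ge1-\theta\Phi,\qquad \mathrm Ea^\lambda\,\mathrm Eb^\lambda\ge1+\Phi .
$$
The required expectation is at least $(1-\theta)(1-\theta\Phi)+\theta(1+\Phi)\ge1$. $\square$

**Lemma 3** *Let $W_1,\dots,W_N$ be independent and identically distributed pairs whose two components both have distribution $P$. Let $D_1$ and $D_2$ collect the first and second components, and let $G=\langle V(D_1),V(D_2)\rangle$, with independent randomization. Then*
$$
\mathrm P(|G-\mathrm EG|>13T^{-1/2})\le\alpha/T .
$$

*Proof.* Resample each pair with probability $\theta$, and compute $\tilde G$ from the result with new randomization. Let $\kappa=2(8/T)^{1/2}$. Proposition 1, applied to each component, gives
$$
\mathrm P(|G-\tilde G|>\kappa)\le54T^2/Q\le\{\alpha/(4T)\}^\lambda .
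$$
Let $g$ be a median of $G$, and put $a(W)=\mathrm P(G\le g\mid W)$ and $b(W)=\mathrm P(G>g+\kappa\mid W)$. The randomizations are independent, so Lemma 2 yields
$$
\{\alpha/(4T)\}^\lambda\ge\mathrm P(G\le g,\ \tilde G>g+\kappa)=\mathrm E\{a(W)b(\tilde W)\}\ge\{\mathrm P(G>g+\kappa)/2\}^\lambda .
$$
The lower tail is treated in the same way, so $\mathrm P(|G-g|>\kappa)\le\alpha/T$. Since $|G|\le1$, we also have $|\mathrm EG-g|\le\kappa+2/T$. Finally $2\kappa+2/T\le13T^{-1/2}$. $\square$

### A.3 Proof of Theorem 1

Extend the spares to an infinite independent sequence. Each replacement probability is at most $Kh=\varepsilon/2$, and $n-N\ge\varepsilon N$. By Hoeffding's inequality, the extension is needed with probability at most $(K+1)/B$. With the extension, each pair $(D,D^{(i)})$ has the form required by Lemma 3. So does $(D,D')$.

Let $F(D)=\mathrm E\{V(D)\mid D\}$, with Hoeffding decomposition $F=\sum_{S\subseteq\{1,\dots,N\}}F_S$. The term $F_S$ depends only on the observations in $S$ and has mean zero in each of them. Put $w_S=\mathrm E\|F_S\|^2$. Then $\sum_Sw_S\le1$, and orthogonality gives
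$$
\mathrm EG_i=\sum_Sw_Se^{-ih|S|},\qquad w_\emptyset=\|\mathrm EV(D)\|^2=\mathrm E\langle V(D),V(D')\rangle .
$$
Hence $\sum_ic_i\mathrm EG_i=\sum_Sw_SA(e^{-h|S|})$.

We have $A(1)=1$, and the numerator in (1) is at most one in absolute value on $[0,e^{-h}]$. Because $\cosh x\le e^{x^2/2}$, the denominator satisfies
$$
\mathrm{Ch}_K(2e^h-1)=\cosh\{2K\operatorname{arcosh}(e^{h/2})\}\ge\cosh(2Kh^{1/2})\ge\tfrac12e^{(2\varepsilon K)^{1/2}}\ge2/\eta .
$$
Therefore $|\sum_ic_i\mathrm EG_i-w_\emptyset|\le\eta/2$.

All roots of $A$ are positive, so its coefficients alternate in sign. As $h\le1/4$,
$$
\sum_i|c_i|=|A(-1)|\le\mathrm{Ch}_K(2e^h+1)\le(4e^h+2)^K\le8^K .
$$

Now apply Lemma 3 to $G_0,\dots,G_K$ and to $\langle V(D),V(D')\rangle$, and note that $13\cdot8^KT^{-1/2}\le\eta/4$. Outside an event of probability at most $(K+2)\alpha/T+(K+1)/B\le\alpha$,
$$
|\hat R-w_\emptyset|\le3\eta/4,\qquad|\langle V(D),V(D')\rangle-w_\emptyset|\le\eta/4 .\tag{5}
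$$
Here we used $T\ge2(K+2)$ and $B\ge Q\ge4T/\alpha$. Truncation cannot increase the first error. $\square$

### A.4 Proof of Theorem 2

Let $y_1,\dots,y_B$ and $y'_1,\dots,y'_B$ be the runs that make up $V(D)$ and $V(D')$. Their indices do not depend on the data, so each $\langle y_k,y'_l\rangle$ has the distribution of $O$. The overlap $\langle V(D),V(D')\rangle$ is a convex combination of these $B^2$ numbers. Hence
$$
|w_\emptyset-R|\le\mathrm E\max_{k,l}|\langle y_k,y'_l\rangle-R|\le(B^2\sigma^2)^{1/2}=B\sigma .
$$
Together with (5), this proves (2).

For fixed $\eta$ and $\alpha$, the number $B$ is constant and Condition 1 holds for large $n$. Under (i), $B\sigma\to0$ and $O-R\to0$ in probability. This gives (iii), and it gives (ii) with $\tilde O=R$.

Conversely, the Efron–Stein inequality in the two arguments $f$ and $f'$ gives $\sigma^2\le2\mathrm E\operatorname{var}(O\mid f)$. Since $f'$ is independent of the observed study, every predictor satisfies
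$$
\mathrm E(\tilde O-O)^2\ge\sigma^2/2 .
$$
Under (ii), truncating $\tilde O$ to $[-1,1]$ makes the left side tend to zero. Under (iii), taking $\tilde O=\hat R$ gives $\limsup\sigma^2/2\le\eta^2+4\alpha$ for all $\eta$ and $\alpha$. Either way (i) follows. $\square$

### A.5 Proof of Theorem 3

By Theorem 1 and a union bound, with probability at least $1-\alpha$,
$$
|\hat R_j-\langle V_j(D),V_j(D')\rangle|\le\eta\quad\text{for all } j .
$$
Condition on everything except the two roundings. Write $j=j^*$, and let $\pi$ and $\pi'$ be the two weight vectors.

Let $a\in[0,1]^p$ be fixed. Expanding the product and using (3) shows that the moment generating function of $\sum_{g\in\mathcal M^*}a_g$ is at most its value under independent inclusion. The variance under independent inclusion is at most $j$. Bernstein's inequality therefore gives
$$
\mathrm P\Big(\Big|\sum_{g\in\mathcal M^*}a_g-\sum_ga_g\pi_g\Big|>jx\Big)\le2e^{-jx^2/3}
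$$
for $0<x\le1$. For $x>1$ the probability is zero.

Apply this bound to $\mathcal M^*$ with $a=\mathbf 1_{\mathcal M^{*\prime}}$, and then to $\mathcal M^{*\prime}$ with $a=\pi$. Take $x=\{3\log(4/\alpha)/j\}^{1/2}$. With conditional probability at least $1-\alpha$, the fraction $|\mathcal M^*\cap\mathcal M^{*\prime}|/j$ is within $2x$ of
$$
j^{-1}\sum_g\pi_g\pi'_g=\langle V_j(D),V_j(D')\rangle .
$$
The definition of $j^*$ now gives the first claim; if $j^*=p$, the overlap is one. The second claim follows from Markov's inequality applied to the conditional failure probability. $\square$

## B Proof of Theorem 4

**Part (a).** The construction uses polynomial interpolation as in secret sharing (Shamir, 1979). Let $p\ge n^3$ be prime, index the covariates by the field $\mathbb F_p$, and let $j=1$. An observation is a pair $(X,Y)\in\mathbb F_p^2$ with $X$ uniform. If the $X_i$ are distinct, the procedure interpolates the data by a polynomial of degree less than $n$ and returns its constant term. Otherwise it returns $0$. The values of $X$ in the two studies are all distinct with probability $1-o(1)$.

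Under $P_0$, let $Y$ be uniform and independent of $X$. Then $O=0$ with probability $1-o(1)$. Under $P_g$, let $Y=g(X)$ for a polynomial $g$ of degree less than $n$. Then $O=1$ with probability $1-o(1)$. Thus $\sigma\to0$ uniformly over these distributions.

If $g$ is chosen uniformly, its values at $n$ distinct points are independent and uniform. The observed data under this mixture are therefore within $o(1)$ in total variation of the data under $P_0$. No prediction is at distance less than $1/2$ from both $0$ and $1$, which proves the claim.

**Part (b).** Let $P$ be uniform on a set of $n^3$ points, and arrange $2j$ covariates in pairs. Let $j\to\infty$ so slowly that $j^5(n-m)\log B_n=o(n)$. Every procedure below returns the same default list on a tuple with repeated values. Repeats within the two studies have probability $o(1)$. We count the run that produces the observed list among the $B_n$ runs.

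For $s\in\{-1,1\}^j$, procedure $\mathcal A_s$ picks from the $i$th pair the member indicated by $s_i$. Its overlap is one with probability $1-o(1)$.

For an array $\xi=\{\xi_i(z)\}$ of independent standard normal variables, procedure $\mathcal A_\xi$ picks according to the sign of the sum of $\xi_i(z)$ over its sample. Averaged over $\xi$, and given distinct observations, $jO$ is binomial with parameters $j$ and $1/2$. By Markov's inequality, after discarding a vanishing fraction of arrays we have $\mathrm E(O-1/2)^2\to0$ uniformly over the rest.

Fix distinct observed data and the predictor's seed. Let $\Sigma_i=\sum_{k\le n}\xi_i(Z_k)$, and let $s(\xi)$ be the vector of signs of these sums. It is uniformly distributed, and $\min_i|\Sigma_i|\ge n^{1/2}j^{-2}$ with probability at least $1-1/j$.

Consider all tuples that the predictor submits to any of the $\mathcal A_s$. There are at most $2^jB_n$ of them, and this collection does not depend on $\xi$. A tuple without repeats omits $n-m$ observations. The largest absolute sum of any $\xi_i$ over an omitted set is therefore
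$$
O_P\big[\{(n-m)(j+\log B_n)\}^{1/2}\big]=o_P(n^{1/2}j^{-2}).
$$
So with probability $1-o(1)$, the procedures $\mathcal A_\xi$ and $\mathcal A_{s(\xi)}$ give the same answer to every query that the predictor makes. The prediction has asymptotically the same distribution in the two cases, while $O$ tends to $1/2$ in one and to $1$ in the other. This proves the claim.

**Part (c).** Let the observations be normal with mean $\mu N^{-1/2}$ and variance one, so that $D$ has Fisher information one for $\mu$. Put $\kappa=\{256\log(2B)\}^{-1/2}$. The base procedure returns $\kappa N^{1/2}$ times its sample mean, truncated to $[0,1]$.

Before truncation, each run is normal with mean $\kappa\mu$ and variance at most $2\kappa^2$. Let $g(\mu)=\mathrm E_\mu V(D)$. Since $V(D)$ is a convex combination of the runs, the Gaussian maximal inequality gives, for $\kappa\mu\in[1/2,1]$,
$$
|g(\mu)-\kappa\mu|\le2\kappa\{\log(2B)\}^{1/2}=1/8 .
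$$
On this interval $g\ge3/8$, and $g$ increases by at least $1/4$ from one endpoint to the other. So $g'(\mu)\ge\kappa/2$ at some point of the interval. At that point the Cramér–Rao inequality gives $\operatorname{var}V(D)\ge\kappa^2/4$. Hence
$$
\operatorname{var}\{V(D)V(D')\}\ge g(\mu)^2\operatorname{var}V(D)\ge(3\kappa/16)^2\ge10^{-4}/\log(2B).\qquad\square
$$
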